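\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\vp}{{\mathbf p}}
\newcommand{\vy}{{\mathbf y}}
\newcommand{\vu}{{\mathbf u}}

\begin{document}

\title{Convergence Bounds for $M^X_t/M^X_t/1$ Queues: a Short Proof for Fixed Weights and a Correction for Sign-Dependent Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} We revisit a theorem of Zeifman, Satin and Sipin on inhomogeneous Markov chains with bounded jumps and bounded intensities. Its hypothesis provides one sequence of weights for each sign pattern. If the moduli of the weights do not depend on the pattern, we prove the theorem, with its constants, from one series expansion. If they may depend on it, we show by a counterexample that the asserted rate is false. We then prove that the same hypothesis still gives weak ergodicity and an exponential bound with other constants.

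\bigskip

{\bf Keywords:} inhomogeneous Markov chains, batch queues, weak ergodicity, rate of convergence, uniformization

\section{Introduction}

This note concerns the upper bound on the rate of convergence stated in Theorem 1 of \cite{ZSS}.

Let $X(t)$ be a Markov chain on $\{0,1,2,\dots\}$ with intensity matrix $Q(t)=(q_{ij}(t))$ and transition matrices $P(s,t)$. The intensities are locally integrable, and
\[
\sum_{j\ne i}q_{ij}(t)\le L,\qquad q_{ij}(t)=0\quad\text{for }|i-j|>R .
\]
Conditions on intensities are understood for almost all $t$. This setting contains both classes studied in \cite{ZSS}: class (iii), with single state-dependent arrivals and state-independent batch services, and class (iv), with state-independent batch arrivals and services.

For two solutions $\vp^*(t)$, $\vp^{**}(t)$ of the forward Kolmogorov system, put
\[
\vy(t)=\vp^*(t)-\vp^{**}(t),\qquad u_k(t)=\sum_{i\ge k}y_i(t),\quad k\ge1 .
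\]
Weak ergodicity means that $\|\vy(t)\|_1\to0$ for all initial distributions. The tails satisfy $\vu'=B^*(t)\vu$, where $B^*=(b^*_{kj})$ is the reduced intensity matrix written out in Section 2.

The method of differential inequalities \cite{ZSS,Three} assigns to each sign sequence $\sigma\in\{-1,1\}^{\mathbb N}$ weights $d^\sigma_k$ with $\sigma_kd^\sigma_k>0$. We normalize them by $|d^\sigma_1|=1$. The hypothesis of the theorem is as follows.

\medskip
\noindent{\bf Condition (A).} The weights satisfy
\[
d=\inf_{\sigma,k}|d_k^\sigma|>0,\qquad d^*(k)=\sup_\sigma\max_{l,m\le k}|d^\sigma_l/d^\sigma_m|<\infty .
\]
There are $M,\beta>0$ and, for each $S\ge1$, a locally integrable function $\alpha_S$ such that
\begin{gather}
\sum_{k=1}^S\frac{d_k^\sigma}{d_j^\sigma}\,b^*_{kj}(t)\le-\alpha_S(t)\quad\text{for all $\sigma$ and $1\le j\le S$},\label{col}\\
e^{-\int_s^t\alpha_S}\le Me^{-\beta(t-s)},\qquad 0\le s\le t.\label{rate}
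\end{gather}

Note that $d\le|d_k^\sigma|\le d^*(k)$. It is also assumed in \cite{ZSS} that the ratios of neighbouring weights are bounded, which our proofs do not need. The theorem asserts that $X(t)$ is weakly ergodic and that
\begin{equation}\label{claim}
\|\vy(t)\|_1\le\frac{2M}{d}\,e^{-\beta t}\|\vu(0)\|_{1D^*},\qquad
\|\vu\|_{1D^*}=\sum_{k\ge1}d^*(k)|u_k| .
\end{equation}
We have made two necessary conventions explicit. The normalization is that of the example in \cite{ZSS}; without one, rescaling the weights would make $2M/d$ arbitrarily small. The norm on the right is applied to the tails, as in the estimate from which the theorem is deduced there; see Remark \ref{tails}.

The construction in \cite{ZSS} can be read in two ways.

In the first, one sequence of moduli is fixed and only the signs are chosen. Theorem \ref{fixed} proves the whole assertion in this case. It needs no analytic approximation, no partition of time by sign changes, no perturbation lemma and no estimate of a truncation error. The inequality obtained is the known logarithmic norm bound, see \cite[Section 3]{Three} and \cite[Section 4]{ZKS}. Since we work only with bounded functions, we also avoid the theory of differential equations in weighted spaces behind that method.

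In the second reading, which the example in \cite{ZSS} uses, the moduli may change with $\sigma$. \emph{In this generality \eqref{claim} is false} (Proposition \ref{false}), so the theorem cannot be proved as it stands. Theorem \ref{general} proves weak ergodicity under (A) alone, together with \eqref{claim} for other constants in place of $2M/d$ and $\beta$.

The tools are borrowed. Adding a multiple of $I$ to $Q$ is Jensen's uniformization. Commuting a generator with the discrete gradient to contract a Lipschitz seminorm appears in \cite{CJ}, which recovers a result of M.-F.~Chen. Checking contraction only on selected pairs of states is the idea of path coupling \cite{BD}. In Section 4, averaging intensities over time windows follows Moreau \cite{Mo}, and the final contraction argument is that of Hairer and Mattingly \cite{HM}. All the steps are proved below.

\section{The reduced intensity matrix}

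Write $\nabla f(k)=f(k)-f(k-1)$. If $v\in l_1$ has zero sum and $f$ is bounded, summation by parts gives
\begin{equation}\label{parts}
vf:=\sum_{i\ge0}v_if(i)=\sum_{k\ge1}\Big(\sum_{i\ge k}v_i\Big)\nabla f(k).
\end{equation}
Taking for $v$ the difference of two consecutive rows of $Q(t)$, we get
\begin{equation}\label{grad}
\nabla(Qf)(j)=\sum_{k\ge1}b^*_{kj}\nabla f(k),\qquad
b^*_{kj}=\sum_{i\ge k}(q_{ji}-q_{j-1,i}).
\end{equation}
These are the entries of the matrix $B^*$ of \cite{ZSS}. They vanish for $|k-j|>R$, and $b^*_{jj}\ge-2L$. Taking $v=\vy(0)$, we get
\begin{equation}\label{dual}
\|\vy(t)\|_1=\sup_{|f|\le1}\ \sum_{k\ge1}u_k(0)\,\nabla\big(P(0,t)f\big)(k).
\end{equation}

\section{Upper bounds for fixed weights}

Let $E$ be a set of pairs of states that contains all pairs $(k-1,k)$. Give each pair a length $w_{ij}\ge d>0$, write $w_k=w_{k-1,k}$, and put
\[
[f]=\sup_{(i,j)\in E}\frac{|f(j)-f(i)|}{w_{ij}},\qquad C(t)=Q(t)+2LI .
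\]
Suppose that, for a locally integrable $g\ge0$,
\begin{equation}\label{lip}
[C(t)f]\le g(t)[f]\quad\text{for all bounded }f .
\end{equation}
Iterating the forward equation gives
\[
e^{2Lt}P(0,t)f=f+\sum_{n\ge1}\ \int_{0<t_1<\dots<t_n<t}C(t_1)\cdots C(t_n)f\;dt_1\cdots dt_n .
\]
The series converges uniformly, because $C(t)$ is non-negative with row sums $2L$. By \eqref{lip}, its $n$th term has seminorm at most $[f](\int_0^tg)^n/n!$. Therefore $[P(0,t)f]\le e^{\int_0^t(g-2L)}[f]$. Since $[f]\le2/d$ when $|f|\le1$, formula \eqref{dual} proves the following lemma.

\begin{lemma}\label{series}
If \eqref{lip} holds, then
\[
\|\vy(t)\|_1\le\frac2d\,e^{\int_0^t(g-2L)}\sum_{k\ge1}w_k|u_k(0)| .
\]
\end{lemma}

Now assume (A) with $|d_k^\sigma|=w_k$ for all $\sigma$, and let $E$ consist of the pairs $(k-1,k)$ only. Given $j$ and $t$, take $\sigma_j=1$ and $\sigma_kb^*_{kj}(t)\ge0$ for $k\ne j$. As $b^*_{jj}+2L\ge0$, inequality \eqref{col} yields
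\[
g_S(t):=\max_{j\le S}\sum_{k\le S}\frac{w_k}{w_j}\,\big|b^*_{kj}(t)+2L\delta_{kj}\big|\le2L-\alpha_S(t).
\]
The non-negative functions $g_S$ increase to a limit $g$, which satisfies \eqref{lip} by \eqref{grad}. Monotone convergence and \eqref{rate} give $\int_0^t(g-2L)\le\ln M-\beta t$, so Lemma \ref{series} applies.

The resulting bound tends to zero for finitely supported initial distributions. These are dense among all distributions, and $P(0,t)$ does not increase $l_1$-distances, so weak ergodicity follows. This completes the proof of the first result.

\begin{theorem}\label{fixed}
Let (A) hold with moduli $|d_k^\sigma|=w_k$ independent of $\sigma$. Then $X(t)$ is weakly ergodic, and
\[
\|\vy(t)\|_1\le\frac{2M}{d}e^{-\beta t}\sum_{k\ge1}w_k|u_k(0)|\le\frac{2M}{d}e^{-\beta t}\|\vu(0)\|_{1D^*}.
\]
\end{theorem}

\begin{remark}
Two further cases of \eqref{claim} reduce to Theorem \ref{fixed}. If the off-diagonal entries of $B^*(t)$ are non-negative, take for $w_k$ the weights of the all-plus pattern. If $d_k^\sigma$ depends only on $k$ and $\sigma_k$, so that the linear functions $\sum_kd_k^\sigma u_k$ agree on common faces of orthants, take $w_k=(|d_k^\sigma|+|d_k^{-\sigma}|)/2$. In both cases $d\le w_k\le d^*(k)$, and the weights $\sigma_kw_k$ satisfy \eqref{col}. In the first case, changing signs can only lower the sum. In the second, multiply \eqref{col} by $|d_j^\sigma|$ and average over $\pm\sigma$.
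\end{remark}

\begin{remark}\label{tails}
The theorem is printed in \cite{ZSS} with $(y_k(0))_{k\ge1}$ in place of $\vu(0)$. Read literally, this fails even for fixed moduli. Take single services of intensity $2$, put $q_{12}=1$, and allow no other arrivals. Then (A) holds with $w=(1,1,2,4,8,\dots)$ and $M=\beta=d=1$. For the initial states $2$ and $0$ the literal bound is $2e^{-t}$, whereas $\|\vy(t)\|_1=2-O(t^2)$ as $t\to0$.
\end{remark}

\section{Upper bounds for sign-dependent weights}

\subsection{Failure of the rate $\beta$}

If the moduli depend on $\sigma$, each sign change of a solution can cost a new constant factor. The proof of Lemma 1 in \cite{ZSS} counts this factor only once. The following chain shows that the loss is real.

Let $R\ge2$, and let the only transitions be
\[
q_{i,i+1}=1\quad(i<R),\qquad q_{i,i-R}=1\quad(i\ge R).
\]
This chain is homogeneous and belongs to class (iii). We omit the superscript $\sigma$. By \eqref{grad}, the sum in \eqref{col} equals
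\begin{equation}\label{sums}
-1+\frac{d_{j+1}}{d_j}\ \ (j<R),\qquad
-1-\frac{d_1+\dots+d_R}{d_R}\ \ (j=R),\qquad
-1+\frac{d_{j-R}}{d_j}\ \ (j>R),
\end{equation}
except that it equals $-1$ when $j=S<R$.

We let the weights vary geometrically along runs of equal signs, an idea taken from \cite[Section 5]{Three}. Fix $0<\varepsilon<1$, put $|d_1|=1$, and set
\[
|d_{j+1}|=\begin{cases}
\varepsilon|d_j|,&\text{if $j<R$ and }\sigma_{j+1}=\sigma_j,\\
\varepsilon^{-1}(|d_1|+\dots+|d_j|),&\text{otherwise.}
\end{cases}
\]
Then $d=\varepsilon^{R-1}$. The ratios of neighbouring weights are bounded uniformly in $\sigma$, since $|d_{j+1}/d_j|=1+\varepsilon^{-1}$ for $j>R$ and only finitely many values occur for $j\le R$.

The first and third expressions in \eqref{sums} are at most $-1+\varepsilon$. For the second, let the last run of equal signs in $\sigma_1,\dots,\sigma_R$ begin at $m$. Then $|d_m|>\sum_{k<m}|d_k|$. Hence $d_1+\dots+d_R$ has the sign of $d_R$, and the expression is at most $-1$. Thus (A) holds with $M=1$ and $\beta=1-\varepsilon$.

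On the closed set $\{0,\dots,R\}$, however, the chain moves round a cycle at unit rate. With $\omega=e^{2\pi\mathrm i/(R+1)}$, the function $k\mapsto\omega^k$ is an eigenfunction of $Q$ on this set, with eigenvalue $\omega-1$. For the initial states $1$ and $0$ we obtain $\|\vu(0)\|_{1D^*}=1$ and
\[
\|\vy(t)\|_1\ge\Big|\sum_ky_k(t)\omega^k\Big|=|\omega-1|\exp\Big(-t\Big(1-\cos\frac{2\pi}{R+1}\Big)\Big).
\]
Since $1-\cos(2\pi/5)<0.7<3/4$, we have proved the following.

\begin{proposition}\label{false}
For $R=4$ and $\varepsilon=1/4$, this class (iii) chain satisfies (A) with $M=1$, $\beta=3/4$ and bounded ratios of neighbouring weights. For the initial states $1$ and $0$ it has $e^{\beta t}\|\vy(t)\|_1\to\infty$. Hence \eqref{claim} fails, whatever constant replaces $2M/d$.
\end{proposition}

Letting $R$ grow shows that no universal positive multiple of $\beta$ is a valid rate either. The example can also be made irreducible by putting $q_{i,i+1}=\zeta>0$ for $i\ge R$. This changes the sums \eqref{sums} by $O(\zeta)$ uniformly, so a violation of \eqref{claim} at a fixed time persists for small $\zeta$.

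\subsection{The bound that remains true}

We now assume only (A). We shall show that two copies of the chain started in a finite set can meet, and that the chain drifts towards such a set.

Let $Q_S(t)$ generate the chain on $\{0,\dots,S\}$ in which jumps beyond $S$ stop at $S$. Applying \eqref{grad} to functions that are constant from $S$ onwards gives
\begin{equation}\label{trunc}
\nabla(Q_Sf)(j)=\sum_{k\le S}b^*_{kj}\nabla f(k),\qquad 1\le j\le S .
\end{equation}
Fix $\tau\ge1/L$ with $\ln M\le\beta\tau/2$, and call a time interval of length $\tau$ a \emph{window}. Let $G$ and $G_S$ be the averages of $Q$ and $Q_S$ over a window. By \eqref{rate}, the averaged inequalities \eqref{col} hold with right-hand side $-\beta/2$. The \emph{overlap} of two distributions is $\sum_k\min(\nu(k),\nu'(k))=1-\frac12\|\nu-\nu'\|_1$.

\medskip
\noindent{\it Meeting.} Fix an integer $J\ge1$ and states $i,j\le J$. Put
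\[
r=\frac{\beta d}{4Jd^*(J)},\qquad\theta=\frac{L}{L+r}.
\]
Choose $n$ with $\theta^n\le1/8$, and take $S=J+nR$. Let $\nu_i,\nu_j$ be rows $i,j$ of the stochastic matrix
\begin{equation}\label{res}
r(rI-G_S)^{-1}=\sum_{m\ge0}(1-\theta)\theta^m\Pi^m,\qquad\Pi=I+G_S/L .
\end{equation}
Let $v=\nu_i-\nu_j$ have tails $x_k$. Choose $\sigma$ with $\sigma_kx_k\ge0$ and $f$ with $\nabla f(k)=d_k^\sigma$ for $k\le S$. From \eqref{parts}, \eqref{trunc} and the averaged \eqref{col},
\[
vf=\sum_{k\le S}|d_k^\sigma x_k|\ge\frac d2\|v\|_1,\qquad vG_Sf\le-\frac\beta2\,vf .
\]
Consequently
\[
\frac{\beta d}{4}\|v\|_1\le v(rI-G_S)f=r\big(f(i)-f(j)\big)\le rJd^*(J)=\frac{\beta d}{4},
\]
so $\nu_i$ and $\nu_j$ have overlap at least $1/2$.

Discarding the terms $m\ge n$ in \eqref{res} costs at most $2\theta^n\le1/4$ of this overlap. Expand the remaining terms as sums over paths. There are at most $N=(2R+1)^{2n}$ pairs of paths from $i$ and $j$ with fewer than $n$ steps each, all steps being of size at most $R$. Since $\min(\sum a_l,\sum b_m)\le\sum_{l,m}\min(a_l,b_m)$ for non-negative numbers, some pair has a common endpoint and both $\Pi$-probabilities at least $1/(4N)$. These paths stay below $S$. Thus for each of their steps $k\to l$ with $l\ne k$, the integral of $q_{kl}$ over the window is at least $\tau L/(4N)\ge1/(4N)$.

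Among any $nN$ consecutive windows, some $n$ produce the same pair of paths. In any window the chain stays put with probability at least $e^{-L\tau}$. In each of these $n$ windows it makes a prescribed jump of either path, and no other jump, with probability at least $e^{-L\tau}/(4N)$. So from both $i$ and $j$ it is at the common endpoint after time $h_0=nN\tau$ with probability at least $\eta=e^{-Lh_0}(4N)^{-n}$. Overlap does not decrease with time, which proves the next lemma.

\begin{lemma}\label{meet}
Under (A), for every $J$ there are $h_0>0$ and $\eta\in(0,1)$ such that any two rows $i,j\le J$ of $P(s,s+h)$ have overlap at least $\eta$, for all $s\ge0$ and $h\ge h_0$.
\end{lemma}

\noindent{\it Drift.} Let $F(i)=\sum_{k=1}^id_k^+\ge di$, where $d_k^+$ are the weights of the all-plus pattern. Put $a=LRd^*(R)$. By \eqref{col} and \eqref{trunc}, $\nabla(Q_SF)\le-\alpha_S\nabla F$. Summing, and using $Q_SF(0)\le a$, gives
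\begin{equation}\label{gen}
Q_S(t)F\le a-\alpha_S(t)F .
\end{equation}
Gronwall's inequality and \eqref{rate} now give, for the truncated chains,
\begin{equation}\label{drift}
P(s,t)F\le Me^{-\beta(t-s)}F+K,\qquad K=Ma/\beta .
\end{equation}
The truncated chain can be run together with $X$ until $X$ exceeds $S$, and $X$ does not explode. By Fatou's lemma, \eqref{drift} therefore holds for $X$ itself.

Averaging \eqref{gen} over a window, with $S\ge k+R$, also gives
\[
-LRd^*(k)\le GF(k)\le a-\beta F(k)/2,\qquad k\ge1 .
\]
As $d^*(k)\ge1$, it follows that
\begin{equation}\label{compare}
F(k)\le\frac{2(a+LR)}{\beta}\,d^*(k).
\end{equation}

\noindent{\it Contraction.} Apply Lemma \ref{meet} with $J=\lceil8K/d\rceil$, and choose $h\ge h_0$ with $Me^{-\beta h}\le1/2$. Put $H=4K/\eta$. Use the seminorm of Section 3 with all pairs $i\ne j$ and lengths $H+F(i)+F(j)$.

Let $P=P(s,s+h)$, let $f$ be bounded with $[f]\le1$, and put $V=F(i)+F(j)$. Couple rows $i$ and $j$ of $P$ so that they agree with probability equal to their overlap $\rho$. By \eqref{drift},
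\[
|Pf(i)-Pf(j)|\le H(1-\rho)+V/2+2K .
\]
If $V\ge8K$, the right-hand side is at most $H+3V/4\le\kappa(H+V)$, where
\[
\kappa=\frac{H+6K}{H+8K}=1-\frac{\eta}{2+4\eta}.
\]
If $V<8K$, then $i,j\le J$ and $\rho\ge\eta$, so it is at most $(1-\eta/2)H+V/2\le\kappa(H+V)$. Thus $P$ contracts the seminorm by the factor $\kappa$.

For $|f|\le1$ and $m=\lfloor t/h\rfloor$ we have $|P(mh,t)f|\le1$, and hence $[P(0,t)f]\le2\kappa^m/H$. By \eqref{dual},
\[
\|\vy(t)\|_1\le\frac{2\kappa^m}{H}\sum_{k\ge1}\big(H+2F(k)\big)|u_k(0)| .
\]
Together with \eqref{compare} and the density argument of Section 3, this proves the second result, with $\gamma=h^{-1}\ln(1/\kappa)$.

\begin{theorem}\label{general}
Let (A) hold, with moduli that may depend on $\sigma$. Then $X(t)$ is weakly ergodic, and
\[
\|\vy(t)\|_1\le M'e^{-\gamma t}\|\vu(0)\|_{1D^*},
\]
where $M',\gamma>0$ depend only on $L$, $R$, $M$, $\beta$, $d$ and the sequence $d^*(k)$.
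\end{theorem}

\begin{remark}
The rate given in \cite{ZSS} for the queue with single arrivals of intensity $\lambda(t)$ and services in pairs of intensity $\mu(t)$ is valid. It follows directly from Lemma \ref{series}.

Fix $\delta>1$, and let $E$ consist of the pairs $(i,i+1)$ and $(i,i+2)$, both of length $\delta^i$. An arrival multiplies the length of a pair by $\delta$. Except for the pair $(0,1)$, a service either merges a pair or maps it, up to order, to one at least $\delta$ times shorter. For these pairs and $[f]\le1$,
\[
|Cf(j)-Cf(i)|\le\big(2L-\lambda-\mu+\lambda\delta+\mu/\delta\big)\delta^i .
\]
For the remaining pair,
\[
|Cf(1)-Cf(0)|=\big|(2L-2\lambda)(f(1)-f(0))+\lambda(f(2)-f(0))\big|\le2L-\lambda .
\]
Therefore
\[
\|\vy(t)\|_1\le2e^{-\int_0^t\alpha}\sum_{k\ge1}\delta^{k-1}|u_k(0)|,\qquad
\alpha=\min\big\{\lambda,\ \mu(1-\delta^{-1})-\lambda(\delta-1)\big\}.
\]
This $\alpha$ is at least the rate stated in \cite{ZSS}. For constant intensities $0<\lambda<\mu$ and $\delta=\sqrt{\mu/\lambda}$, it equals $\min\{\lambda,(\sqrt\mu-\sqrt\lambda)^2\}$.
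\end{remark}

\end{document}
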